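\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp threshold for the equivalence of Gaussian mixtures\\ and the Gaussian sequence model}
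\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Polyanskiy and Wu showed that the batch and sequential rates for learning Gaussian mixtures are governed by local and global entropy, and noticed that the Gaussian sequence model behaves in the same way. We prove that the two models are asymptotically the same statistical experiment, up to a sharp threshold on the tails. Fix the dimension and let the mixing distribution be $K$-subgaussian. If $K<1/\sqrt3$, then $n$ samples from the mixture $f$ are within Le Cam distance $O(n^{-c})$ of an observation of $2\sqrt{nf}$ in white noise. This covers every fixed compact support. If $K>1/\sqrt3$, the samples are equivalent to no Gaussian shift experiment. Below the threshold, the normalized Hellinger, KL and sequential minimax risks of every subclass equal their sequence-model counterparts up to an additive $O(n^{-c})$. The main ingredient is a pointwise bound on the difference of two mixtures in terms of their Hellinger distance. For mixing distributions on a fixed ball, equivalence persists up to dimension $c(\log n/\log\log n)^2$ and fails from dimension $\log^5n$ on.
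\end{abstract}

\section{Introduction}

A probability measure $\pi$ on $\RR^d$ defines the Gaussian mixture
$$f_\pi(x)=\int\varphi(x-\theta)\,\pi(d\theta),$$
where $\varphi$ is the $\mathcal N(0,I_d)$ density. This paper concerns what can be learned from $n$ independent samples of $f_\pi$ when $\pi$ is restricted only by compact support or subgaussian decay.

The rates of density estimation are by now well understood. Jia, Polyanskiy and Wu \cite{JPW} proved that $\KL(f\|g)=\int f\log(f/g)$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ are comparable when the mixing distributions are compactly supported, or $K$-subgaussian with $K<1$. They deduced that the minimax rate of a subclass is given by its local Hellinger entropy in the batch setting and by its global entropy in the sequential setting. Since then, the Hellinger rate has been computed for compactly supported \cite{CW} and subgaussian \cite{WL} mixing distributions. For compact support, the comparison has also been made dimension-free \cite{LM}, and the relation between Hellinger distance and total variation has been worked out \cite{JG}.

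These results treat one loss function at a time and determine risks at best up to constant factors. A remark in \cite{JPW} suggests that more is true: local and global entropy play the same two roles in the Gaussian sequence model \cite{Neykov,Mourtada}, which has no evident connection with mixtures. The strongest explanation would be that the sample is \emph{asymptotically equivalent}, in the sense of Le Cam, to
\begin{equation}\label{eq:seq}
Y=2\sqrt{nf}+Z,\qquad Z\text{ standard white noise on }L_2(\RR^d).
\end{equation}
In any orthonormal basis, \eqref{eq:seq} is a Gaussian sequence model. Equivalence means that either data set can be simulated from the other without knowing $f$. It transfers all bounded-loss estimation, testing and confidence problems at once, for all priors and all subclasses.

Such theorems are known in other settings. Le Cam \cite{LC85} treated families of bounded metric dimension under a Lindeberg-type condition. Nussbaum \cite{Nussbaum} treated H\"older densities on $[0,1]$ that are bounded away from zero; see also \cite{BCLZ}, and \cite{Mariucci} for densities bounded below by a multiple of a known one. Ray and Schmidt-Hieber \cite{RS1,RS2} quantified how small the densities may be. They showed that without a lower bound, equivalence fails whatever the H\"older smoothness, because regions holding $O(1)$ observations carry Poisson rather than Gaussian information. Gaussian mixtures lie on the wrong side of these results. The class is infinite-dimensional, its likelihood ratios are unbounded, and every member has a region holding $O(1)$ observations, at an unknown location.

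We show that equivalence nevertheless holds for $K<1/\sqrt3$, and that it fails for $K>1/\sqrt3$. The reason is a pointwise comparison: for $K<1/\sqrt3$ there is $\gamma>0$ such that any two mixtures in the class satisfy
\begin{equation}\label{eq:pw}
|p(x)-q(x)|\le C\,H^\gamma(p,q)\,\big(q(x)+H^2(p,q)\big)\qquad\text{for all }x.
\end{equation}
Thus two mixtures that are hard to tell apart have ratio close to one wherever the sample falls, even at its extreme points.

The constant $1/\sqrt3$ arises as follows. At radius $r$, the mixture $m=(p+q)/2$ decays along rays at an exponential rate roughly between $\beta r$ and $r$, where $\beta=\frac{1-K^2}{1+K^2}$. The difference $|p-q|$ is at most $2m$, and essentially at most $H\sqrt m$. If $\beta>1/2$, that is, if $K^2<1/3$, the logarithm of the smaller bound has a concave corner where the two bounds cross. An entire function of moderate growth cannot fill such a corner.

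Working along rays is an idea from \cite{JPW}. To pass from \eqref{eq:pw} to equivalence we use the sample splitting of \cite{Nussbaum}, with a coupling by Wright--Fisher diffusions in place of the Hungarian construction. This coupling draws on the martingale embeddings of \cite{EMZ}, the comparison of diffusion likelihoods in \cite{DR}, and the nested approximation spaces of \cite{Reiss}.

\paragraph{Notation} We write $B_2(r)$ for the centered Euclidean ball of radius $r$, $B_H(q,\epsilon)$ for a Hellinger ball, $\TV(f,g)=\frac12\int|f-g|$, and $\EE_q$ for expectation under $q$. For $A\ge1$ let
\begin{align*}
\calP_{sub}(K,A)&=\{f_\pi:\ \pi(\|\theta\|>t)\le Ae^{-t^2/(2K^2)}\text{ for all }t\ge0\},\\
\calP_{com}(M)&=\{f_\pi:\ \pi(B_2(M))=1\}.
\end{align*}
The subgaussian class of \cite{JPW} is the case $A=1$. Note that $\calP_{com}(M)\subset\calP_{sub}(K,e^{M^2/(2K^2)})$ for every $K>0$. Constants $C$ may change from line to line. An $\epsilon$-net of a class is a subset within Hellinger distance $\epsilon$ of every member.

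\paragraph{Organization} Section~\ref{sec:main} contains the statements. The pointwise comparison is proved in Section~\ref{sec:pw}, the equivalence in Section~\ref{sec:eq}, and the risk identities in Section~\ref{sec:cor}. The converse and the results on growing dimension are proved in the appendices.

\section{Main Results}\label{sec:main}

\begin{definition}[Le Cam Distance]
For experiments $\calE=(P_f)$ and $\calF=(Q_f)$ with the same parameter set, let $\delta(\calE,\calF)=\inf_T\sup_f\TV(TP_f,Q_f)$, the infimum being over Markov kernels. Put $\Delta(\calE,\calF)=\delta(\calE,\calF)\vee\delta(\calF,\calE)$. For a class $\calP$ of densities, let $\calE_n(\calP)$ be the experiment of $n$ independent samples from $f\in\calP$, let $\calG_n(\calP)$ be the experiment \eqref{eq:seq}, and write
$$\Delta_n(\calP)=\Delta(\calE_n(\calP),\calG_n(\calP)).$$
\end{definition}

Passing to a subclass cannot increase $\Delta_n$. For losses in $[0,1]$, the Bayes and minimax risks of the two experiments differ by at most $\Delta_n$. Our main result is the following dichotomy.

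\begin{theorem}\label{thm:eq}
Let $K<1/\sqrt3$. There are $c=c(K)>0$ and $C=C(K,A,d)$ such that for all $n$,
$$\Delta_n(\calP_{sub}(K,A))\le Cn^{-c}.$$
\end{theorem}

\begin{theorem}\label{thm:neq}
Let $K>1/\sqrt3$. Let $\calF_n$ be any Gaussian shift experiments indexed by $\calP_{sub}(K,1)$; that is, one observes $\theta_{n,f}+Z$ for arbitrary vectors $\theta_{n,f}$ in a Hilbert space. Then
$$\liminf_{n\to\infty}\Delta\big(\calE_n(\calP_{sub}(K,1)),\calF_n\big)>0.$$
\end{theorem}

\begin{remark}
For $1/\sqrt3<K<1$, the entropic rates of \cite{JPW} hold although the experiment is not Gaussian. Theorem~\ref{thm:neq} is the easier half of the dichotomy. It uses the two-atom mixing distributions of \cite{JPW}, in the regime where Ingster \cite{Ingster} found non-Gaussian limits in sparse signal detection. Theorem~\ref{thm:eq} says that the whole nonparametric class has the same threshold as this one example.
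\end{remark}

Theorem~\ref{thm:eq} rests on the following comparison.

\begin{theorem}\label{thm:pw}
Let $K<1/\sqrt3$. There are $\gamma=\gamma(K)\in(0,1)$ and $C=C(K,A,d)$ such that \eqref{eq:pw} holds for all $p,q\in\calP_{sub}(K,A)$.
\end{theorem}

Next we let the dimension grow with $n$. On $\calP_{com}(M)$ the divergences $\KL$, $\chi^2$ and $H^2$ are comparable uniformly in $d$ \cite{LM}. Equivalence, in contrast, breaks down at a polylogarithmic dimension.

\begin{theorem}\label{thm:dpos}
For each $M>0$ there is $c>0$ such that $\Delta_n(\calP_{com}(M))\to0$ whenever $d\le c(\log n/\log\log n)^2$.
\end{theorem}

\begin{theorem}\label{thm:dneg}
For each $M>0$, if $d\ge\log^5n$ then $\liminf_n\Delta_n(\calP_{com}(M))\ge1/2$.
\end{theorem}

We now return to fixed dimension and to the risks studied in \cite{JPW}.

\begin{definition}[Minimax Risks]
Let $R_{H^2,n}(\calP)=\inf_{\hat f}\sup_{f\in\calP}\EE H^2(f,\hat f)$, where $\hat f$ is any density estimator based on $n$ samples. Define $R_{\KL,n}(\calP)$ in the same way with the loss $\KL(f\|\hat f)$. Let
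$$C_{\KL,n}(\calP)=\inf_{\hat f_1,\dots,\hat f_n}\sup_{f\in\calP}\sum_{t=1}^n\EE\,\KL(f\|\hat f_t),$$
where $\hat f_t$ uses the first $t-1$ samples. For the sequence model $Y=\theta+Z$ with $\theta\in\Theta$, let
$$R_{seq}(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\EE\|\hat\theta-\theta\|_2^2,\qquad C_{seq}(\Theta)=\sup I(\theta;Y),$$
where the last supremum is over finitely supported priors on $\Theta$.
\end{definition}

\begin{corollary}\label{cor}
Let $K<1/\sqrt3$. There is $c>0$ such that, uniformly over nonempty $\calP\subset\calP_{sub}(K,A)$ and with $\Theta_n=\{2\sqrt{nf}:f\in\calP\}$,
\begin{align*}
4nR_{H^2,n}(\calP)&=R_{seq}(\Theta_n)+O(n^{-c}),\\
2nR_{\KL,n}(\calP)&=R_{seq}(\Theta_n)+O(n^{-c}),\\
C_{\KL,n}(\calP)&=C_{seq}(\Theta_n)+O(n^{-c}).
\end{align*}
\end{corollary}

In this range, the characterizations up to constant factors in \cite{JPW} are therefore replaced by identities with vanishing additive error. In particular, $R_{\KL,n}=2R_{H^2,n}+O(n^{-1-c})$ for every subclass, with no convexity or regularity assumption.

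Three questions are not settled here.
\begin{enumerate}
\item \textbf{The critical case.} Does equivalence hold at $K=1/\sqrt3$, and does the answer depend on $d$?
\item \textbf{The critical dimension.} Theorems~\ref{thm:dpos} and~\ref{thm:dneg} place the exponent of $\log n$ between $2$ and $5$. What is its value?
\item \textbf{The rate.} What is the best exponent $c(K)$ in Theorem~\ref{thm:eq}? Ours is explicit but small.
\end{enumerate}

\section{Proof of Theorem \ref{thm:pw}}\label{sec:pw}

Let $\calP=\calP_{sub}(K,A)$, which is a convex set. Put $\kappa=2K^2/(1+K^2)$, so that the hypothesis reads $\kappa<1/2$. Constants may depend on $K,A,d$. We need three lemmas.

\begin{lemma}\label{lem:env}
Let $m\in\calP$. For all $x,y\in\RR^d$, unit vectors $\omega$ and $s\ge0$:
\begin{enumerate}
\item[(i)] $C^{-1}e^{-\|x\|^2}\le m(x)\le 1\wedge Ce^{-\|x\|^2/3}$;
\item[(ii)] $\|\nabla\log m(x)\|\le C(1+\|x\|)$;
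\item[(iii)] $(1-\kappa)s-C\le-\frac{d}{ds}\log m(s\omega)\le s+C$;
\item[(iv)] $m$ extends to an entire function, and $|m(x+iy)|\le m(x)e^{\|y\|^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=f_\pi$, the function $\ell(x)=\log\frac{m(x)}{\varphi(x)}=\log\int e^{\langle x,\theta\rangle-\|\theta\|^2/2}\pi(d\theta)$ is convex. Splitting the integral into the shells $j\le\|\theta\|<j+1$ gives $e^{\ell(x)}\le Ae^{\|x\|}\sum_{j\ge0}e^{j\|x\|-j^2/\kappa}$. Together with Jensen's inequality, this yields
$$-C(1+\|x\|)\le\ell(x)\le\kappa\|x\|^2/4+\|x\|+C,$$
and (i) follows. By convexity, $\langle\nabla\ell(x),\omega\rangle\le(\ell(x+t\omega)-\ell(x))/t$ with $t=1+\|x\|$. This gives (ii). At $x=s\omega$ it gives $\frac d{ds}\ell(s\omega)\le\kappa s+C$. The same derivative is nondecreasing in $s$, hence at least $-C$ by (ii). This proves (iii). Finally, (iv) follows from $|\varphi(x+iy-\theta)|=\varphi(x-\theta)e^{\|y\|^2/2}$.
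\end{proof}

For the rest of this section, let $g=p-q$, $m=(p+q)/2$ and $H=H(p,q)$.

\begin{lemma}\label{lem:int}
For every $\delta\in(0,1)$ and $x\in\RR^d$, $\;|g(x)|\le C_\delta H^{1-\delta}\sqrt{m(x)}$.
\end{lemma}

\begin{proof}
Let $F(y)=g\big(x+\frac{y}{1+\|x\|}\big)/m(x)$. By Lemma~\ref{lem:env}(ii) and (iv), $F$ is holomorphic and bounded by $C$ on the complex ball of radius $2$. Since $\int g^2/m\le4H^2$, part (ii) also gives
$$b^2:=\int_{B_2(1)}F^2\le C(1+\|x\|)^dH^2/m(x).$$
The Taylor polynomial $P$ of $F$ of degree $k-1$ satisfies $|F-P|\le Cs^k$ on $B_2(s)$ for $s\le1$. By scaling and the equivalence of norms on polynomials of fixed degree,
$$|F(0)|=|P(0)|\le C_ks^{-d/2}\|P\|_{L_2(B_2(s))}\le C_k(s^{-d/2}b+s^k).$$
Take $s=1\wedge b^{1/(k+d/2)}$ and $k$ large. As $b\le C$, we get $|F(0)|\le C_\delta b^{1-\delta}$. Hence
$$|g(x)|\le C_\delta H^{1-\delta}\sqrt{m(x)}\cdot m(x)^{\delta/2}(1+\|x\|)^{d/2}.$$
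The product of the last two factors is bounded by Lemma~\ref{lem:env}(i).
\end{proof}

The next lemma says that an entire function cannot fill a concave corner.

\begin{lemma}\label{lem:corner}
Let $a,L>0$ and $\rho=e^{-1-8/a}$. Suppose that $G$ is entire, $|G(x)|\le e^{-aL|x|}$ for real $x$, and $|G(z)|\le e^{2L}$ for $|\mathrm{Im}\,z|\le1$. Then $|G(0)|\le e^{-\rho L}$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the strip $|\mathrm{Im}\,z|<1$ with the slits $\{x\in\RR:|x|\ge\rho\}$ removed. For $t\ge\rho$, the function $h_t(z)=\mathrm{Re}\sqrt{t^2-z^2}$ is continuous on $\mathbb C$ and harmonic in $\mathcal O$. For $z=x+iy$ we have $2h_t^2=|t^2-z^2|+t^2-x^2+y^2$, so $|y|\le h_t(z)\le\sqrt{t^2+y^2}$. Therefore
$$\Phi(z)=h_\rho(z)+\frac a2\int_\rho^1\frac{t-h_t(z)}{t}\,dt$$
is bounded and harmonic in $\mathcal O$, and $\Phi(0)=\rho$.

On the slits, $h_\rho=0$ and $t-h_t(x)\le t\wedge(x^2/t)$, so $\Phi(x)\le a|x|$. On the lines $|y|=1$, we have $\Phi\le\sqrt2+\frac a2(1-\log\frac1\rho)\le-2$. Thus $\log|G|+L\Phi$ is subharmonic and bounded above in $\mathcal O$, and nonpositive at every finite boundary point. By the extended maximum principle \cite[Theorem 3.6.9]{Ransford}, it is nonpositive at $0$.
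\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pw}]
Let $a=(\frac12-\kappa)/4>0$ and $\lambda=\frac12+2a$. Then $\lambda+a<1-\kappa$ and $2(\lambda-a)>1$. Write $x=r\omega$ with $\|\omega\|=1$, and suppose first that $r$ exceeds a large constant $r_0$. By Lemma~\ref{lem:env}(iii), the quantity $-\frac d{ds}\log m(s\omega)$ is at least $(\lambda+a)r$ for $s\ge r$. It is at most $2(\lambda-a)r$ for all $s\le r$; for $s<0$, apply (iii) to $-\omega$. With $L=r^2$ it follows that
\begin{equation}\label{eq:slopes}
m((1+t)x)\le m(x)e^{-(\lambda+a)Lt}\quad(t\ge0),\qquad m((1+t)x)\le m(x)e^{2(\lambda-a)L|t|}\quad(t\le0).
\end{equation}
Let $\rho=e^{-1-8/a}$ and $\delta=\rho/4$. Let $\epsilon=C_\delta H^{1-\delta}$ be the factor in Lemma~\ref{lem:int}, and define
$$N=m(x)\vee\epsilon^2,\qquad G(z)=\frac{g((1+z)x)\,e^{\lambda Lz}}{2N}.$$
For $t\ge0$ use $|g|\le2m$. For $t\le0$ use $|g|\le\epsilon\sqrt m$ and $\epsilon\sqrt{m(x)}\le N$. In both cases \eqref{eq:slopes} gives $|G(t)|\le e^{-aL|t|}$.

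For $|y|\le1$, Lemma~\ref{lem:env}(iv) gives $|G(t+iy)|\le e^{L/2}e^{\lambda Lt}m((1+t)x)/N$. This is at most $e^{L/2}$ when $t\ge0$. It is at most $e^{L/2}/m(x)\le Ce^{3L/2}\le e^{2L}$ when $t\le0$. Lemma~\ref{lem:corner} therefore yields $|g(x)|\le2Ne^{-\rho r^2}$. By Lemma~\ref{lem:env}(i),
\begin{equation}\label{eq:gain}
|g(x)|\le C\,m(x)^\rho\big(m(x)+H^{2-\rho/2}\big).
\end{equation}
For $r\le r_0$, \eqref{eq:gain} holds because $|g|\le2m$ and $m(x)$ is bounded below.

Let $\gamma=\rho/2$ and recall that $H\le\sqrt2$. If $m(x)\le H$, then \eqref{eq:gain} gives
\begin{equation}\label{eq:m}
|g(x)|\le C_1H^\gamma(m(x)+H^2).
\end{equation}
If $m(x)>H$, then Lemma~\ref{lem:int} gives $|g(x)|\le CH^{1/2-\delta}m(x)$, which again implies \eqref{eq:m}. When $C_1H^\gamma\le1$, substitute $m\le q+|g|/2$ in \eqref{eq:m} and rearrange to obtain \eqref{eq:pw}. Otherwise $H$ is bounded below, and \eqref{eq:pw} follows from $|g|\le1$.
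\end{proof}

\section{Proof of Theorem \ref{thm:eq}}\label{sec:eq}

We use two elementary facts. First, in both $\calE_n$ and $\calG_n$, the laws indexed by $f$ and $\tilde f$ are within total variation $\sqrt nH(f,\tilde f)$. So if every member of $\calQ$ is within Hellinger distance $\delta$ of a member of $\tilde\calQ$, then
\begin{equation}\label{eq:pert}
\Delta_n(\calQ)\le\Delta_n(\tilde\calQ)+2\sqrt n\,\delta.
\end{equation}
Second, $|2(\sqrt{1+u}-1)-u|\le u^2$ for $u\ge-1$. So for $f=q(1+u)$,
\begin{equation}\label{eq:lin}
\|2\sqrt{nf}-2\sqrt{nq}-u\sqrt{nq}\,\|_2^2\le n\,\EE_qu^4.
\end{equation}

\subsection{A local coupling}

Fix a density $q$. Let $\{0\}=V_0\subsetneq V_1\subset\dots\subset V_J=V$ be finite-dimensional subspaces of $L_2(q)$ consisting of bounded functions with mean zero. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and let $D_j=\dim V_j$. Let $\Gamma_j$ be the sum of the squares of an orthonormal basis of $V_j$. Then $\Gamma_j(x)=\sup\{v(x)^2:v\in V_j,\ \|v\|\le1\}$ and $\EE_q\Gamma_j=D_j$. For $u\in V$ put
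$$u_j=u-\tfrac12(\Pi_{j-1}+\Pi_j)u.$$
Theorem~\ref{thm:eq} needs only $J=1$. The general case is used for Theorem~\ref{thm:dpos}.

\begin{lemma}\label{lem:couple}
Let $\mathcal U\subset\{u\in V:|u|\le1/2\}$ and $n\ge2$. With an absolute constant $C$,
$$\Delta_n(\{q(1+u):u\in\mathcal U\})^2\le C\sup_{u\in\mathcal U}\Big\{n\EE_qu^4+\sum_{j=1}^J\EE_q\big[\big(nu^2+(\Gamma_j+D_j)\log n\big)u_j^2\big]\Big\}.$$
\end{lemma}

\begin{proof}
By \eqref{eq:lin} and sufficiency, we may replace $\calG_n$ by the shift experiment $\mathcal N(\sqrt nu,I)$ on $V$. We may also assume that the sample space is a finite set $\calX$. Indeed, take a finite partition on whose cells a basis of $V$ oscillates by at most $\eta$, and replace each $v\in V$ by its conditional expectation under $q$. The cell labels are then sufficient. As $\eta\to0$, both experiments and the right-hand side converge to the original ones, uniformly in $u$.

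\emph{Step 1: embedding one sample.} For a probability vector $\mu$ on $\calX$, write $\mu(v)$ for the mean of $v$, and put
$$\sigma(\mu)v=\big(\sqrt{\mu(x)}\,(v(x)-\mu(v))\big)_{x\in\calX},\qquad\text{so that }\langle\sigma(\mu)v,\sigma(\mu)w\rangle=\Cov_\mu(v,w).$$
The Wright--Fisher diffusion \cite[Chapter 10]{EK} is a process of probability vectors satisfying
$$d\mu_t(v)=\langle\sigma(\mu_t)v,dB_t\rangle,\qquad\mu_0=q,$$
where $B$ is a Brownian motion in $\RR^\calX$. A weak solution suffices. It\^o's formula gives
\begin{equation}\label{eq:two}
\EE[\mu_t(x)\mu_t(y)]=e^{-t}q(x)q(y)\quad(x\ne y),\qquad\EE\,\Cov_{\mu_t}(v,w)=e^{-t}\Cov_q(v,w).
\end{equation}
Hence the bounded martingale $\mu_t$ converges to a point mass $\delta_X$ with $X\sim q$. For $u,v,w\in V$ we also have
\begin{equation}\label{eq:three}
\EE[\mu_t(u)\Cov_{\mu_t}(v,w)]=\frac{e^{-t}-e^{-3t}}2\,\EE_q[uvw],\qquad
\int_0^\infty\EE[\mu_t(u)^2\Var_{\mu_t}(u)]\,dt=\frac{\EE_qu^4}6.
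\end{equation}
The second identity is It\^o's formula for $\mu_t(u)^4$. For the first, call its left side $m(t)$. By \eqref{eq:two}, $m(t)=(1-e^{-t})\EE_q[uvw]-\EE[\mu_t(u)\mu_t(v)\mu_t(w)]$, which is symmetric in $u,v,w$. It\^o's formula for the triple product then gives $m'=e^{-t}\EE_q[uvw]-3m$, and $m(0)=0$.

\emph{Step 2: an isometry.} Take $n$ independent copies $(\mu^i,B^i,X_i)$ and an independent Brownian motion $B^0$ in $V$. Let $\mathbf B=(B^1,\dots,B^n,B^0)$. Define linear maps on $V$ by
$$T_tv=\sqrt{e^t/n}\,\big(\sigma(\mu_t^i)v\big)_{i\le n},\qquad S_t=T_t^*T_t-I,\qquad F_tv=\sum_jQ_jS_tv_j,$$
where $Q_j=\Pi_j-\Pi_{j-1}$. Since $v_j=\frac12Q_jv+\sum_{l>j}Q_lv$, we have $F_t+F_t^*=S_t$. Hence
$$\|(I+F_t)v\|^2=\|T_tv\|^2+\|F_tv\|^2.$$
In particular, $(I+F_t)v=0$ forces $F_tv=0$ and then $v=0$. So $U_t=(T_t,F_t)(I+F_t)^{-1}$ is an isometry from $V$ into $(\RR^\calX)^n\oplus V$. It is adapted and continuous in $t$. From $U_tv=(T_tv,F_tv)-U_tF_tv$ we get
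\begin{equation}\label{eq:iso}
\|U_tv-(T_tv,0)\|^2\le4\|F_tv\|^2\le4\sum_j\|\Pi_jS_tv_j\|^2.
\end{equation}

\emph{Step 3: both experiments on one space.} By L\'evy's characterization, $Z=\int_0^\infty e^{-t/2}U_t^*\,d\mathbf B_t$ is standard normal in $V$. Define
$$d\PP_u=\prod_{i=1}^n(1+u(X_i))\,d\PP,\qquad d\PP'_u=\exp\big(\sqrt n\langle u,Z\rangle-n\|u\|^2/2\big)\,d\PP.$$
For the observation $(X_1,\dots,X_n,Z)$, the sample is sufficient under $(\PP_u)$ and $Z$ is sufficient under $(\PP_u')$. So the Le Cam distance is at most $\sup_u\TV(\PP_u,\PP'_u)$. The two densities are stochastic exponentials with respect to $\mathbf B$, with integrands
$$a_t=\Big(\Big(\frac{\sigma(\mu_t^i)u}{1+\mu_t^i(u)}\Big)_{i\le n},0\Big),\qquad b_t=\sqrt n\,e^{-t/2}U_tu.$$
Pinsker's inequality and Girsanov's theorem give
$$\TV(\PP_u,\PP'_u)^2\le\frac14\,\EE_u\int_0^\infty\|a_t-b_t\|^2dt.$$
Under $\PP_u$ the processes $\mu^i$ remain independent, and the law of $\mu_t^i$ is reweighted by $1+\mu_t^i(u)\in[\frac12,\frac32]$.

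\emph{Step 4: the error.} Put $\bar a_t=\sqrt ne^{-t/2}(T_tu,0)$. By \eqref{eq:three},
$$\EE_u\int_0^\infty\|a_t-\bar a_t\|^2dt=n\int_0^\infty\EE\,\frac{\mu_t(u)^2\Var_{\mu_t}(u)}{1+\mu_t(u)}\,dt\le\frac n3\EE_qu^4.$$
By \eqref{eq:two}, $\EE_u\|\bar a_t-b_t\|^2\le5ne^{-t}\|u\|^2$. So the times $t>\log n$ contribute at most $5\|u\|^2\le20\|u_1\|^2$.

For $t\le\log n$ we use \eqref{eq:iso}. Let $\psi$ be the vector of the functions in an orthonormal basis of $V_j$. The coordinates of $\Pi_jS_tu_j$ are
$$\frac{e^t}n\sum_{i=1}^n\Cov_{\mu_t^i}(\psi,u_j)-\EE_q[\psi u_j].$$
By \eqref{eq:two} and \eqref{eq:three}, the $\PP_u$-mean of this vector is $\frac12(1-e^{-2t})\EE_q[\psi uu_j]$. By Bessel's inequality, the squared norm of the mean is at most $\frac14\EE_q[u^2u_j^2]$. The total variance is at most $\frac{3e^{2t}}{2n}\EE\|\Cov_{\mu_t}(\psi,u_j)\|^2$. Write the covariance as half an average over pairs, and apply Jensen's inequality and \eqref{eq:two}:
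\begin{align*}
\EE\|\Cov_{\mu_t}(\psi,u_j)\|^2&\le\frac{e^{-t}}4\sum_{x,y}q(x)q(y)\|\psi(x)-\psi(y)\|^2(u_j(x)-u_j(y))^2\\
&\le2e^{-t}\,\EE_q[(\Gamma_j+D_j)u_j^2].
\end{align*}
Therefore
$$\EE_u\|\bar a_t-b_t\|^2\le\sum_j\Big(ne^{-t}\EE_q[u^2u_j^2]+12\,\EE_q[(\Gamma_j+D_j)u_j^2]\Big).$$
Integrating over $[0,\log n]$ completes the proof.
\end{proof}

\subsection{Localization}

We recall a standard estimation bound. Suppose that a class has an $\epsilon_0$-net of cardinality at most $e^{n\epsilon_0^2}$, where $n\epsilon_0^2\ge1$. Then in each of $\calE_n$ and $\calG_n$ there is an estimator $\hat q$ with values in the net such that, for every $f$ in the class,
\begin{equation}\label{eq:birge}
\PP_f\big(H(\hat q,f)>C_0\epsilon_0\big)\le e^{-n\epsilon_0^2}.
\end{equation}
Here $C_0$ is absolute. In $\calE_n$ this is the Le Cam--Birg\'e estimator \cite{LC73,Birge}. In $\calG_n$, take maximum likelihood over the net and use a union bound. The next lemma is the splitting argument of \cite{Nussbaum}.

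\begin{lemma}\label{lem:loc}
If $\calQ$ has such a net and $n\ge4$, then with $\epsilon=2C_0\epsilon_0$,
$$\Delta_n(\calQ)\le2e^{-n\epsilon_0^2}+2\max_{2\le n'\le n}\ \sup_{q\in\calQ}\Delta_{n'}(\calQ\cap B_H(q,\epsilon)).$$
\end{lemma}

\begin{proof}
Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Then $\calE_n=\calE_{n_1}\otimes\calE_{n_2}$, and $\calG_n$ is equivalent to $\calG_{n_1}\otimes\calG_{n_2}$ by sufficiency. To pass between $\calE_{n_1}\otimes\calE_{n_2}$ and $\calE_{n_1}\otimes\calG_{n_2}$ in either direction, compute $\hat q$ from the first factor, using \eqref{eq:birge} with $2\epsilon_0$ in place of $\epsilon_0$. Then apply the kernel for $\calQ\cap B_H(\hat q,\epsilon)$ to the second factor. By independence, the error is at most the local distance plus $e^{-n\epsilon_0^2}$. To pass between $\calE_{n_1}\otimes\calG_{n_2}$ and $\calG_{n_1}\otimes\calG_{n_2}$, exchange the roles of the factors.
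\end{proof}

\subsection{Completing the proof}\label{sec:finish}

Let $\calP=\calP_{sub}(K,A)$, and let $n$ be large. For $f\in\calP$ and $t\in\mathbb C$ we have $|(f/\varphi)(tx)|\le e^{|t|^2\|x\|^2/2}$. By Cauchy's estimate on $|t|=2$, the Taylor polynomial $P_f$ of $f/\varphi$ of degree $k$ satisfies $|f/\varphi-P_f|\le2^{-k}e^{2\|x\|^2}$.

Using Lemma~\ref{lem:env}(i), choose $R=C\sqrt{\log n}$ so that outside $B_2(R)$ every $f\in\calP$ is at most $n^{-2}$ and has mass at most $n^{-2}$. Then choose $k=O(\log n)$ so that
\begin{equation}\label{eq:taylor}
|f/\varphi-P_f|\le n^{-4}\quad\text{on }B_2(R).
\end{equation}
Each $f$ is now within $L_1$ distance $2n^{-2}$ of a fixed linear space of dimension $O(\log^dn)$. Since $H^2\le\|\cdot\|_1$, a volume bound shows that
\begin{equation}\label{eq:ent}
\calP\text{ has a }(3/n)\text{-net of log-cardinality }O(\log^{d+1}n).
\end{equation}
So Lemma~\ref{lem:loc} applies with $\epsilon_0^2$ and $\epsilon^2$ of order $(\log^{d+1}n)/n$.

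Fix $q\in\calP$. With $\gamma$ from Theorem~\ref{thm:pw}, put
$$b=\gamma/5,\qquad\tau=n^{-b},\qquad\Omega=\{q\ge n^{-1-b}\}\subset B_2(R).$$
For $p\in\calP\cap B_H(q,\epsilon)$, Theorem~\ref{thm:pw} gives
$$|p-q|\le n^{-\gamma/2+o(1)}(q+n^{-1})\le\tau\,(q\vee n^{-1-b}).$$
Outside $\Omega$ this implies $p+q\le3n^{-1-b}\wedge Ce^{-\|x\|^2/3}$. Hence
\begin{equation}\label{eq:band}
|p/q-1|\le\tau\ \text{ on }\Omega,\qquad\int_{\Omega^c}(1+\|x\|^2)(p+q)\le n^{-1-b/2}.
\end{equation}

Let $V$ consist of the functions $\one_\Omega\varphi P/q$ with $\deg P\le k$, centered under $q$. Let $w=\one_\Omega\varphi(P_p-P_q)/q$ and $u=w-\EE_qw\in V$. By \eqref{eq:taylor}, $|w-\one_\Omega(p/q-1)|\le2n^{-2}$. Then \eqref{eq:band} and $\int(p-q)=0$ give $\EE_qw=O(n^{-1-b/2})$. Consequently,
$$|u|\le2\tau,\qquad H^2(p,q(1+u))\le\|p-q(1+u)\|_1\le Cn^{-1-b/2},$$
and $\EE_qu^2\le5H^2(q(1+u),q)\le C\epsilon^2$. Lemma~\ref{lem:couple} with $J=1$ and \eqref{eq:pert} now show, for $2\le n'\le n$, that
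$$\Delta_{n'}(\calP\cap B_H(q,\epsilon))\le C\tau\sqrt{n\epsilon^2+\dim V\cdot\log n}+Cn^{-b/4}\le Cn^{-b/4}.$$
Lemma~\ref{lem:loc} gives Theorem~\ref{thm:eq} with $c=b/4$. \qed

\section{Proof of Corollary \ref{cor}}\label{sec:cor}

Keep $\epsilon,b,\tau$ from Section~\ref{sec:finish}, and let $\hat q$ be the estimator in \eqref{eq:birge} for the full class $\calP_{sub}(K,A)$. The \emph{good event} $\{H(\hat q,f)\le\epsilon\}$ fails with probability at most $n^{-10}$. The losses in the corollary are convex in the estimate, so we may allow randomized estimators.

\emph{Estimating $\sqrt f$.} For an experiment $\calF$ indexed by $\calP$, let $\calR(\calF)$ be the minimax risk for the loss $n\|\hat s-\sqrt f\|_2^2$, where $\hat s\in L_2$. Let $\calR'(\calF)$ be the minimax risk when this loss is truncated at $4n\epsilon^2$. Project $\hat s$ onto the $L_2$ ball of radius $\epsilon$ about $\sqrt{\hat q}$. On the good event, the new loss is at most the old truncated loss. Otherwise it is $O(n)$. So $\calR'\le\calR\le\calR'+O(n^{-9})$ in both experiments.

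Since $|\calR'(\calE_n)-\calR'(\calG_n)|\le4n\epsilon^2\Delta_n$ and $n\epsilon^2=O(\log^{d+1}n)$, Theorem~\ref{thm:eq} gives, for some $c>0$,
\begin{equation}\label{eq:sqrt}
\calR(\calE_n)=\tfrac14R_{seq}(\Theta_n)+O(n^{-c}),\qquad\calR(\calE_n)=O(\log^{d+1}n).
\end{equation}

\emph{Batch risks.} For an integrable $g\ge0$, let $D(f,g)=\int(f\log\frac fg-f+g)$ and $H^2(f,g)=\|\sqrt f-\sqrt g\|_2^2$. Form $\Omega$ from $q=\hat q$. Define $\bar g$ by clipping $g$ to $[(1-\tau)q,(1+\tau)q]$ on $\Omega$ and setting $\bar g=q$ elsewhere.

On the good event, \eqref{eq:band} holds with $p=f$. On $\Omega$, clipping therefore decreases the integrands of both $D$ and $H^2$, and afterwards their ratio is $2+O(\tau)$. The set $\Omega^c$ contributes $O(e_n)$ to both, where $e_n=n^{-1-b/2}$, because $|\log(f/q)|\le C(1+\|x\|^2)$. Thus
\begin{gather*}
H^2(f,\bar g)\le H^2(f,g)+O(e_n),\qquad D(f,\bar g)\le D(f,g)+O(e_n),\\
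D(f,\bar g)=(2+O(\tau))H^2(f,\bar g)+O(e_n).
\end{gather*}
Off the good event, $D(f,\bar g)$ and $H^2(f,\bar g)$ are $O(1)$.

Given a density estimator $g$, use $\sqrt g$ or $\sqrt{\bar g}$ as $\hat s$. This gives
$$\calR(\calE_n)\le nR_{H^2,n},\qquad(2-O(\tau))\calR(\calE_n)\le nR_{\KL,n}+O(ne_n).$$
Conversely, given $\hat s$, take $g=\hat s^2$ and $\hat f=\bar g/z$, where $z=\int\bar g\in[1-\tau,1+\tau]$. Then $\KL(f\|\hat f)\le D(f,\bar g)$, since $\log z\le z-1$. Also $H^2(f,\bar g)=(\sqrt z-1)^2+\sqrt z\,H^2(f,\hat f)$. Hence
$$nR_{H^2,n}\le(1+O(\tau))\calR(\calE_n)+O(ne_n),\qquad nR_{\KL,n}\le(2+O(\tau))\calR(\calE_n)+O(ne_n).$$
With \eqref{eq:sqrt}, and after decreasing $c$, this proves the first two identities.

\emph{Sequential risk.} By the chain rule and the redundancy--capacity theorem \cite{Kemperman},
$$C_{\KL,n}(\calP)=\inf_Q\sup_{f\in\calP}\KL(f^{\otimes n}\|Q)=\sup I(f;X_1,\dots,X_n),$$
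where the last supremum is over finitely supported priors. Fix such a prior. By \eqref{eq:ent}, the full class has an $n^{-2}$-net of size $N$ with $\log N=O(\log^{d+1}n)$. Let $f'$ be the net point nearest to $f$.

By Cauchy--Schwarz, $\KL(f\|f')\le C\int|f-f'|(1+\|x\|^2)\le CH(f,f')$. So $I(f;\text{data}\mid f')=O(1/n)$ in both experiments. It remains to compare the conditional entropies of $f'$ given the data. Each is a Bayes risk under logarithmic loss. Mixing the prediction with the uniform distribution on the net, with weight $1/n$, costs at most $2/n$ and bounds the loss by $\log(nN)$. The conditional entropies therefore differ by at most $\Delta_n\log(nN)+2/n$. This bound is uniform in the prior, and the third identity follows. \qed

\appendix

\section{Proof of Theorem \ref{thm:neq}}

The classes increase with $K$, so we may assume $K<1$. Then $\alpha=(1+K^{-2})/2$ lies in $(1,2)$. Let $\bar\Phi$ be the standard normal tail, and define $r=r_n$ by $n\bar\Phi(\alpha r)=1$. Put
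$$h=e^{-r^2/(2K^2)},\qquad p=(1-h)\varphi+h\,\varphi(\cdot-re_1).$$
Both $p$ and $\varphi$ belong to $\calP_{sub}(K,1)$. Moreover $nh^2=\exp\big((\alpha^2/2-2\alpha+1+o(1))r^2\big)\to0$.

Write $p/\varphi=(1-h)(1+W)$, where $W=e^{r(x_1-\alpha r)}/(1-h)$. Under $\varphi$ we have $\EE W=h/(1-h)$, and for $y>0$,
$$n\PP(W>y)=n\bar\Phi\Big(\alpha r+\frac{\log((1-h)y)}r\Big)\longrightarrow y^{-\alpha}.$$
Since $\log\bar\Phi$ is concave, the left side is at most $((1-h)y)^{-\alpha_n}$, where $\alpha_n=-(\log\bar\Phi)'(\alpha r)/r\to\alpha$.

For $s\in(0,1)$ let $\psi_s(y)=1+sy-(1+y)^s$. Then
$$0\le\psi_s'(y)=s(1-s)\int_0^y(1+t)^{s-2}dt\le y\wedge1.$$
Because $1<\alpha<2$, dominated convergence gives
$$n\EE\psi_s(W)\to J(s):=\int_0^\infty\psi_s'(y)y^{-\alpha}dy<\infty.$$
The formula for $\psi_s'$ shows that $J(1/4)<J(3/4)$. The Hellinger transform of the $n$-sample experiment satisfies
$$\int(p^{\otimes n})^s(\varphi^{\otimes n})^{1-s}=\Big[(1-h)^s\Big(1+\frac{sh}{1-h}-\EE\psi_s(W)\Big)\Big]^n\longrightarrow e^{-J(s)}.$$

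For two Gaussian shifts at distance $\xi$, the transform is $e^{-s(1-s)\xi^2/2}$, which takes the same value at $s=1/4$ and $s=3/4$. Markov kernels can only increase a Hellinger transform. By H\"older's inequality, moving both measures by $\delta$ in total variation changes the transform at these two values of $s$ by at most $C\delta^{1/4}$. So two experiments at Le Cam distance $\Delta$ have transforms within $C\Delta^{1/4}$ of each other. We conclude that
$$C\liminf_n\Delta(\calE_n,\calF_n)^{1/4}\ge e^{-J(1/4)}-e^{-J(3/4)}>0.$$
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:dpos}}

The quantity $\Delta_n(\calP_{com}(M))$ is nondecreasing in $d$. Indeed, appending zero coordinates to the mixing distribution adds only ancillary data in both experiments.

Let $c\in(0,1)$ be a small constant. Below, $C$ depends on $M$ but not on $c$, and $n$ is large in terms of both. Let $k$ be the largest integer with $(ck^2)^k\le n$. Then
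$$k\sim\frac{\log n}{2\log\log n},\qquad(ck^2)^k\le n\le(Cck^2)^k.$$
It suffices to treat $d=\lfloor ck^2\rfloor$; the theorem then holds with the constant $c/5$.

Let $\Omega=B_2(2\sqrt d)$. For $f\in\calP_{com}(M)$, the ratio $L_f=f/\varphi$ lies in $[C^{-k},C^k]$ on $\Omega$. Also $\int_{\Omega^c}f\le n^{-10}$, because $d/\log n\to\infty$. Write $\|\cdot\|_\varphi$ for the $L_2(\varphi)$ norm, and $L_f^{(j)}$ for the projection of $L_f$ onto polynomials of degree at most $j$. The Hermite expansion of $e^{\langle x,\theta\rangle-\|\theta\|^2/2}$ gives $\|L_f\|_\varphi\le C$ and
\begin{equation}\label{eq:herm}
\|L_f-L_f^{(j-1)}\|_\varphi^2\le\sum_{i\ge j}\frac{M^{2i}}{i!}\le(C/j)^j.
\end{equation}

\emph{Localization.} We have $H^2(f,g)\le C^k\|L_f-L_g\|_\varphi^2+2n^{-10}$. Polynomials of degree at most $k$ form a space of dimension $\binom{d+k}{k}\le(Cck)^k$. Cover the functions $L_f^{(k-1)}$ at precision $1/n$. By \eqref{eq:herm}, this gives a net of squared radius at most $C^kk^{-k}$ and log-cardinality at most $(Cck)^k\le nC^kk^{-k}$. By Lemma~\ref{lem:loc}, we may fix $q$ and consider only those $p$ with $H^2(p,q)\le C^kk^{-k}$.

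\emph{The spaces.} For $1\le j\le3k$, let
$$V_j=\Big\{\one_\Omega P/L_q:\ \deg P\le j,\ \int_\Omega P\varphi=0\Big\}.$$
These functions are bounded and have mean zero under $q$. Write $\|\cdot\|$ for the $L_2(q)$ norm.

Gaussian hypercontractivity gives $\|P\|_{L_4(\varphi)}\le3^{3k/2}\|P\|_\varphi$ when $\deg P\le3k$. By Cauchy--Schwarz, $\int_{\Omega^c}P^2\varphi\le\frac12\|P\|_\varphi^2$. Hence $v=\one_\Omega P/L_q$ satisfies
\begin{equation}\label{eq:hyper}
\|P\|_\varphi\le C^k\|v\|,\qquad\|v\|_{L_4(q)}\le C^k\|v\|.
\end{equation}
For the orthonormal Hermite polynomials $h_\alpha$, Mehler's formula reads
$$\sum_\alpha t^{|\alpha|}h_\alpha(x)^2=(1-t^2)^{-d/2}e^{t\|x\|^2/(1+t)}.$$
With $t=k/d$, the right side is at most $e^{5k}$ on $\Omega$. So $P(x)^2\le e^{5k}(d/k)^j\|P\|_\varphi^2$ on $\Omega$ when $\deg P\le j$. By \eqref{eq:hyper},
\begin{equation}\label{eq:chris}
D_j\le\|\Gamma_j\|_\infty\le C^k(ck)^j.
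\end{equation}

\emph{Approximation.} Let $w=\one_\Omega(p/q-1)$. Since $p/q\le C^k$ on $\Omega$, we have $\|w\|^2\le C^kH^2(p,q)\le C^kk^{-k}$. The polynomial $L_p^{(j)}-L_q^{(j)}$ has $\varphi$-mean zero. After subtracting a constant of size $O(n^{-5})$, it therefore defines an element $w^{(j)}$ of $V_j$. By \eqref{eq:herm},
$$\|w-w^{(j-1)}\|^2\le C^kk^{-j}\qquad(k\le j\le3k+1).$$
Take $u=w^{(3k)}$. Both $\|u_j\|$ and $\|(\Pi_j-\Pi_{j-1})u\|$ are at most the distance from $u$ to $V_{j-1}$. The square of this distance is at most $C^kk^{-(j\vee k)}$. Since $ck\ge1$ for large $n$, \eqref{eq:chris} gives
$$\|\Gamma_j\|_\infty\|u_j\|^2\le(Cc)^k,\qquad\|u\|_\infty\le\sum_j\|\Gamma_j\|_\infty^{1/2}\|(\Pi_j-\Pi_{j-1})u\|\le3k(Cc)^{k/2}.$$
By \eqref{eq:hyper}, both $n\EE_qu^4$ and $n\EE_q[u^2u_j^2]$ are at most $nC^kk^{-2k}\le(Cc)^k$.

Choose $c$ so that $Cc\le1/2$. Then $|u|\le1/2$, and the bound of Lemma~\ref{lem:couple} is $O(k2^{-k}\log n)=o(1)$. Finally,
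$$nH^2(p,q(1+u))\le2n\|w-u\|^2+2n^{-9}\le C^kk^{-k}+2n^{-9}\to0.$$
The theorem follows from \eqref{eq:pert} and Lemma~\ref{lem:loc}. \qed

\section{Proof of Theorem \ref{thm:dneg}}

We exhibit a subclass on which the sample can be stored in $n^{1+o(1)}$ bits with negligible loss, while the Gaussian observation cannot. The size of approximately sufficient statistics is studied for parametric models in \cite{HT}. We first prove the Gaussian half.

\begin{lemma}\label{lem:comp}
Let $\theta$ be a finitely supported random vector in a Euclidean space. Suppose that $\|\theta\|^2=\xi\ge1$ and $\EE\,\theta\theta^\top\preceq\sigma^2I$, where $\sigma\le1$. If the experiment $Y=\theta+Z$ is at Le Cam distance less than $\delta$ from an experiment on a finite set $\calX$, then
$$2\delta\ge1-13\xi^{-1/2}-3\sigma e^{\xi/2}\sqrt{\log|\calX|}.$$
\end{lemma}

\begin{proof}
Composing kernels gives a Markov chain $\theta\to Y\to X\to Y'$, with $X\in\calX$, such that $(\theta,Y')$ is within $2\delta$ of $(\theta,Y)$ in total variation.

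Let $\theta'$ be an independent copy of $\theta$. Call $y$ \emph{good} if $\PP(\langle\theta',y\rangle>\xi/2)\le\xi^{-1/2}$. Since $\EE\langle\theta',Y\rangle^2\le2\xi$, Markov's inequality shows that $Y$ is good with probability at least $1-8\xi^{-1/2}$. By Chebyshev's inequality, $\PP(\langle\theta,Y\rangle>\xi/2)\ge1-4/\xi$. For a fixed vector $v$, define
$$t_x(v)=\PP\big(\langle v,Y'\rangle>\xi/2\text{ and }Y'\text{ is good}\mid X=x\big).$$
Then $\EE t_x(\theta)\le\xi^{-1/2}$ for each fixed $x$, whereas $\EE t_X(\theta)\ge1-12\xi^{-1/2}-2\delta$.

Let $\Lambda_\theta(z)=e^{\langle\theta,z\rangle-\xi/2}$ and $F_x(z)=\EE_\theta[\Lambda_\theta(z)t_x(\theta)]$, where $\EE_\theta$ averages over $\theta$ only. A change of measure gives $\EE t_X(\theta)\le\EE\max_xF_x(Z)$. Also $\EE F_x(Z)\le\xi^{-1/2}$. By Cauchy--Schwarz, $\|\nabla F_x(z)\|\le\sigma(\EE_\theta\Lambda_\theta(z)^2)^{1/2}$. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}, applied to the convex function $\max$, states that
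$$\EE\max_x\big(F_x(Z)-\EE F_x(Z)\big)\le\frac\pi2\,\EE\max_x\langle\nabla F_x(Z),Z'\rangle,$$
where $Z'$ is an independent copy of $Z$. Condition on $Z$ and use $\EE\Lambda_\theta(Z)^2=e^\xi$. The right side is then at most $\frac\pi2\sigma e^{\xi/2}\sqrt{2\log|\calX|}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dneg}]
By monotonicity in $d$, we may take $d$ to be the power of two in $(\frac12\log^5n,\log^5n]$. Put
$$\ell=\frac{\log n}{\log\log n},\qquad t=\lceil0.13\ell\rceil,\qquad m=2\lceil0.165\ell\rceil,\qquad a=M/\sqrt d.$$
Let $q$ be the mixture whose mixing distribution is uniform on $\{\pm a\}^d$. For $s\in\{\pm1\}^d$,
$$\varphi(x-as)=q(x)\prod_{i=1}^d(1+s_iT_i),\qquad T_i=\tanh(ax_i).$$
Under $q$ the $T_i$ are independent and symmetric, with $\nu:=\EE_qT_i^2\asymp1/d$ and $\EE_qT_i^4\le C\nu^2$. The products $T_S=\prod_{i\in S}T_i$ are orthogonal in $L_2(q)$, and $\|T_S\|^2=\nu^{|S|}$.

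\emph{Step 1: a mixture without low-degree terms.} The dual of the extended BCH code is a subgroup $\calC\subset\{\pm1\}^d$ whose uniform distribution is $(2t+1)$-wise independent, and $|\calC|\le2d^t=n^{0.65+o(1)}$; see \cite{ABI}. Let $\calC^\perp$ be the family of sets $S$ with $\prod_{i\in S}s_i=1$ for all $s\in\calC$. Let $A_j$ count its members of size $j$, so that $A_j=0$ for $1\le j\le2t$. The uniform mixing distribution on $a\calC$ gives the density $q(1+v)$, where
$$v=\sum_{\emptyset\ne S\in\calC^\perp}T_S,\qquad\|v\|^2=\sum_{j\ge1}A_j\nu^j.$$

Let $s$ be uniform on $\calC$. As $m$ is even and $\calC$ contains the all-ones vector, $\EE(\sum_is_i)^m\ge d^m/|\calC|$. This moment counts the words in $\{1,\dots,d\}^m$ whose set $S$ of letters of odd multiplicity belongs to $\calC^\perp$. There are at most $(md)^{m/2}$ words with $S=\emptyset$, and at most $m^jd^{m-j}$ words with a given $S$ of size $j$. Hence
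$$\sum_{j=1}^mA_j(m/d)^j\ge|\calC|^{-1}-(m/d)^{m/2}\ge n^{-0.65-o(1)}-n^{-0.66+o(1)}.$$
It follows that $\|v\|^2\ge(Cm)^{-m}n^{-0.65-o(1)}=n^{-0.98-o(1)}$.

\emph{Step 2: the subclass.} Fix $\xi\ge1$, and define $\lambda>0$ by $n\lambda^2\|v\|^2=\xi$. By Step 1, $\lambda\le1$ for large $n$. Obtain $u$ from $\lambda v$ by a uniformly random permutation of the coordinates and independent uniform sign changes. Each density $q(1+u)$ is a convex combination of members of $\calP_{com}(M)$, so it belongs to $\calP_{com}(M)$.

The random signs make the second-moment operator of $u$ diagonal in the basis $(T_S)$. Its eigenvalue at a set of size $j\ge1$ is $\lambda^2A_j\nu^j/\binom dj$. This vanishes for $j\le2t$. It is at most $\|u\|^2/\binom d{2t}$ for $2t<j\le d/2$, and at most $\nu^{d/2}$ for $j>d/2$. Since $\binom d{2t}\ge(d/2t)^{2t}=n^{1.04-o(1)}$, the vector $\theta=\sqrt nu$ satisfies
$$\|\theta\|^2=\xi,\qquad\EE\,\theta\theta^\top\preceq n^{-1.04+o(1)}I.$$

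\emph{Step 3: the Gaussian experiment.} By Bonami's lemma \cite[Corollary 9.6]{OD}, a multilinear polynomial of degree $j$ in the $T_i$ has $L_4$ norm at most $C^j$ times its $L_2$ norm. The degree-$j$ part of $u$ has squared $L_2$ norm at most $\xi/n$, and also at most $\binom dj\nu^j\le(C/j)^j$. Use the first bound for $j\le3\ell$ and the second for $j>3\ell$. This gives $\|u\|_{L_4(q)}\le n^{-1/2+o(1)}$. By \eqref{eq:lin}, $\calG_n$ restricted to the subclass is within $o(1)$ of the experiment $Y=\theta+Z$ on the span of the $T_S$.

\emph{Step 4: the sample.} Partition $[-1,1]$ into intervals of length $1/(n^2d)$. For each of the $nd$ coordinates $x$ of the sample, record the interval containing $\tanh(ax)$. This is an experiment on a finite set $\calX$ with $\log|\calX|=n^{1+o(1)}$. To invert the quantization, draw each coordinate from the one-dimensional marginal of $q$, conditioned on its recorded interval. Given the latent signs, this changes the law of each coordinate by at most $1/(n^2d)$ in total variation. So the finite experiment is within $1/n$ of $\calE_n$ on the subclass.

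Lemma~\ref{lem:comp} now applies with $\sigma^2\log|\calX|=n^{-0.04+o(1)}$. It gives
$$2\liminf_n\Delta_n(\calP_{com}(M))\ge1-13\xi^{-1/2}.$$
Letting $\xi\to\infty$ completes the proof.
\end{proof}

\end{document}
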